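# Mixed Estimators for Simultaneous Estimation of Partially Ordered Location/Scale Parameters: When Pairwise Mixing Gives Every Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

If the estimates of two ordered parameters violate the ordering, a suitable mixing of them reduces every weighted convex loss at every permitted parameter value. For $k$ partially ordered parameters, we ask whether every correction with this property can be obtained by mixing two coordinates at a time. We describe the set of all such corrections and answer the question for every partial order and every choice of weights. The answer is affirmative if, and only if, the order is series-parallel and the weights on each of its components have one of three explicit forms. In that case, no pair has to be mixed more than once. In every other case, some order-respecting correction is missed even by limits and averages of mixing sequences, and the resulting ratio of risks can be arbitrarily large. The simple, tree, umbrella and matrix orders are treated as applications.

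**Keywords:** Convex loss; Isotonic regression; Location/Scale model; Majorization; Mixed estimators; Rearrangement; Series-parallel order.

## 1. Introduction

Let $X=(X_1,\dots,X_k)$ be an unrestricted estimator of $\theta=(\theta_1,\dots,\theta_k)$, and let $\prec$ be a strict partial order on $P=\{1,\dots,k\}$. Suppose that $\theta$ is known to lie in the cone of isotonic vectors
$$\Theta_0=\{\theta\in\mathbb R^k:\theta_i\le\theta_j\text{ whenever } i\prec j\}.$$
In a drug trial, for instance, increasing doses of one drug give a simple order, several treatments compared with a placebo give a tree order, and dose combinations of two drugs give a matrix order. An estimate $y$ incurs the loss
$$L(\theta,y)=\sum_{i=1}^k p_i\,W(y_i-\theta_i),\tag{1.1}$$
where the weights $p_i>0$ are given and $W$ is convex. Barlow et al. (1972) and Robertson et al. (1988) are standard references for such problems.

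For $k=2$, Katz (1963) improved an estimate with $x_1>x_2$ by mixing its two coordinates. His mixed estimators were studied in particular models by Kumar and Sharma (1988), Vijayasree and Singh (1991), and Patra and Kumar (2017). Garg and Misra (2023, Lemma 3.1) extended his inequality to unequal weights. They showed that replacing $(x_1,x_2)$ by
$$\Big(x_1-(1-\alpha)(x_1-x_2),\;\; x_2+\tfrac{p_1}{p_2}(1-\alpha)(x_1-x_2)\Big),\qquad \max\Big\{0,\tfrac{p_1-p_2}{p_1}\Big\}\le\alpha<1,\tag{1.2}$$
never increases (1.1) on $\Theta_0$. This guarantee depends neither on $W$ nor on the distribution of $X$. For larger $k$, isotonic regression has the same property (Robertson et al., 1988). With equal weights, so do monotone rearrangement and its averages with isotonic regression (Chernozhukov et al., 2009).

All of these corrections can be built by applying (1.2) to one comparable pair after another, and averaging the results. It is natural to ask whether there are any others. Our main result, Theorem 4.1, states that there are none exactly when the following assumption holds. Here $P$ is called *N-free*, or series-parallel, if it has no four elements whose only relations are $a\prec c$, $a\prec d$ and $b\prec d$. Components are those of the comparability graph.

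**Assumption D.** $P$ is N-free, and each component $Q$ of $P$ is of one of the following types.

- **(I)** The weights are constant on $Q$.
- **(II)** $Q$ has a least or a greatest element $r$ such that $p_r=\min_{i\in Q}p_i$, and the weights are constant on each component of $Q\setminus\{r\}$.
- **(III)** $Q$ has both a least and a greatest element. Its weights are all equal, except for a larger weight at one further element, which is comparable only with those two.

The closest earlier results come from outside statistics. Without an order restriction and with equal weights, majorization is generated by transfers between two coordinates (Hardy et al., 1934). For a simple order with equal weights, our comparison of estimates is the ordered poverty gap criterion of Bourguignon (1989), and Faure and Gravel (2021) proved that it is generated by finitely many transfers. That case of our question is therefore due to them. For unequal weights without an order restriction, Lostaglio et al. (2018) showed that two-coordinate operations can be insufficient, and Hack and Mendl (2023) determined when they suffice. Theorem 4.1 treats arbitrary partial orders and arbitrary weights together, and it bounds the number of steps by the number of comparable pairs.

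Section 2 collects the definitions. Section 3 describes all corrections that improve every convex loss. Section 4 proves the classification and applies it to the usual orders. Section 5 gives the consequences for location and scale models.

## 2. Some Definitions and Preliminary Results

Inequalities between vectors, and the operations $\vee$ and $\wedge$, are coordinatewise. A real number also denotes the corresponding constant vector. A set $S\subseteq P$ is a lower set if $i\prec j\in S$ implies $i\in S$, and upper sets are the complements of lower sets. A vector $g$ is antitonic if $-g\in\Theta_0$. We write $P=A\oplus B$ if the nonempty sets $A$ and $B$ partition $P$ and $i\prec j$ for all $i\in A$, $j\in B$.

**Definition 2.1.** A vector $y$ is an *improvement* of $x$ if $L(\theta,y)\le L(\theta,x)$ for all $\theta\in\Theta_0$ and all convex $W$. The set of improvements of $x$ is denoted by $\mathcal K(x)$.

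**Definition 2.2.** Let $i\prec j$ and $u_i>u_j$. A *step* of size $m$ from $i$ to $j$ replaces $(u_i,u_j)$ by $(u_i-m/p_i,\;u_j+m/p_j)$, where
$$0<m\le\min\{p_i,p_j\}\,(u_i-u_j).$$
Let $\mathcal M(x)$ be the set of vectors reachable from $x$ in finitely many steps (possibly none), and let $\mathcal M^*(x)$ be its closed convex hull.

A step is exactly the operation (1.2). The bound on $m$ says that both new values lie in $[u_j,u_i]$. Put
$$F_{x,y}(\theta)=\sum_i p_i\{(x_i-\theta_i)_+-(y_i-\theta_i)_+\}.$$
We shall use the following properties.

**P1.** $y\in\mathcal K(x)$ if, and only if, $\sum p_ix_i=\sum p_iy_i$ and $F_{x,y}\ge0$ on $\Theta_0$.

Indeed, on a finite set a convex function agrees with an affine function plus a nonnegative combination of functions $(\cdot-t)_+$, and $\Theta_0+t=\Theta_0$. The single choice $W(t)=|t|=2t_+-t$ already yields both conditions, since large constant $\theta$ of either sign give equality of the sums. Hence $\mathcal K(x)$ is unchanged if $W$ is restricted to the strictly convex losses of Garg and Misra (2023), which include $|t|+\varepsilon t^2$.

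**P2.** The relation $y\in\mathcal K(x)$ is closed and transitive, and $\mathcal K(x)$ is convex. If $y\in\mathcal K(x)$, then $\min x\le y\le\max x$. Moreover,
$$\sum_{i\in S}p_i(y_i-t)_+\le\sum_{i\in S}p_i(x_i-t)_+$$
for every lower set $S$ and real $t$, as is seen by taking $\theta=t$ on $S$ and very large elsewhere.

**P3.** If $y_i\ge x_i$, then the $i$th term of $F_{x,y}$ is nondecreasing in $\theta_i$.

**P4.** $\mathcal M^*(x)\subseteq\mathcal K(x)$.

If a step from $i$ to $j$ takes $u$ to $u'$, then P3 gives $F_{u,u'}(\theta)\ge F_{u,u'}(\theta_i)$. The right side is nonnegative because a convex function lies below its chord on $[u_j,u_i]$. Now use P2.

**P5.** The weighted isotonic regression $y$ of $x$ belongs to $\mathcal M(x)$.

By the Kuhn–Tucker conditions, $p_i(x_i-y_i)$ is the net outflow at $i$ of a nonnegative flow along pairs $i\prec j$ with $y_i=y_j$. Decompose this flow into paths, and replace each path by a direct transfer from an index with $x_i>y_i$ to one with $x_j<y_j$. Each transfer leaves $u_i\ge y_i=y_j\ge u_j$, so it is a step.

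Reversing the order and changing the signs of all vectors preserves both definitions. We refer to this symmetry as *duality*. We also need one known fact.

**Proposition 2.1** (Valdes et al., 1982). A connected, finite, N-free partial order with at least two elements has the form $A\oplus B$.

## 3. A General Result on the Improvements of an Unrestricted Estimate

In this section the order and the weights are arbitrary. Let $t_0<\dots<t_n$ be the distinct coordinates of $x$. For a simple order, the next lemma goes back to Bourguignon (1989).

**Lemma 3.1.** Let $\phi_1,\dots,\phi_k$ be convex on an open interval containing $[t_0,t_n]$, with $\phi_i-\phi_j$ nondecreasing whenever $i\prec j$. Then $\sum p_i\phi_i(y_i)\le\sum p_i\phi_i(x_i)$ for every $y\in\mathcal K(x)$.

**Proof.** By P1 we may add a common linear function to the $\phi_i$, and so assume that their right derivatives are nonnegative on $[t_0,t_n]$. For $\gamma\ge0$, let $\theta_i(\gamma)=\inf\{t\in[t_0,t_n]:\phi_i'(t)>\gamma\}$, with the value $t_n$ if this set is empty. Then $\theta(\gamma)\in\Theta_0$, and
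$$\phi_i(t)-\phi_i(t_0)=\int_0^\infty(t-\theta_i(\gamma))_+\,d\gamma,\qquad t_0\le t\le t_n.$$
The difference of the two sums is therefore $\int_0^\infty F_{x,y}(\theta(\gamma))\,d\gamma\ge0$. ∎

For $S\subseteq P$, let $\mathcal B(S)$ be the polytope of all $u\in[0,1]^k$ such that $\sum_{i\in U}p_iu_i\ge\sum_{i\in U\cap S}p_i$ for every upper set $U$, with equality for $U=P$. These linear constraints are equivalent to
$$\sum_i p_ig_iu_i\le\sum_{i\in S}p_ig_i\quad\text{for every antitonic } g.\tag{3.1}$$

**Theorem 3.1.** Let $d_r=t_r-t_{r-1}$ and $S_r=\{i:x_i\ge t_r\}$. Then
$$\mathcal K(x)=\Big\{t_0+\sum_{r=1}^n d_ru^r:\ u^r\in\mathcal B(S_r)\Big\}.$$

**Proof.** Let $y=t_0+\sum d_ru^r$ belong to the right side, and fix $W$ and $\theta\in\Theta_0$. The slopes $g_i^r=\{W(t_r-\theta_i)-W(t_{r-1}-\theta_i)\}/d_r$ are antitonic in $i$ and nondecreasing in $r$. We have
$$W(y_i-\theta_i)\le W(t_0-\theta_i)+\sum_r d_rg_i^ru_i^r .$$
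Indeed, for fixed $y_i$ the right side is smallest when the $u_i^r$ are filled up in increasing order of $r$, and it then equals the piecewise linear interpolant of $W(\cdot-\theta_i)$ at $y_i$. Summing with weights $p_i$ and using (3.1) gives $L(\theta,y)\le L(\theta,x)$.

Conversely, let $y\in\mathcal K(x)$ and $c\in\mathbb R^k$. Linear programming duality gives
$$\max_{u\in\mathcal B(S)}\sum_i p_ic_iu_i=\min_{g\text{ antitonic}}\Psi_S(g),\qquad \Psi_S(g)=\sum_{i\in S}p_ig_i+\sum_i p_i(c_i-g_i)_+ .$$
For $S\supseteq S'$ we have $\Psi_S(g\wedge g')+\Psi_{S'}(g\vee g')\le\Psi_S(g)+\Psi_{S'}(g')$. Thus, if $g$ minimizes $\Psi_S$ and $g'$ minimizes $\Psi_{S'}$, then $g\vee g'$ also minimizes $\Psi_{S'}$. We can therefore choose minimizers $g^1\le\dots\le g^n$ of $\Psi_{S_1},\dots,\Psi_{S_n}$.

Let $\phi_i$ vanish at $t_0$ and have slope $g_i^r$ on $[t_{r-1},t_r]$, and extend it linearly at both ends. Then $c_i(y_i-t_0)\le\phi_i(y_i)+\sum_r d_r(c_i-g_i^r)_+$. Lemma 3.1 now gives
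$$\sum_i p_ic_i(y_i-t_0)\le\sum_r d_r\Psi_{S_r}(g^r)=\sum_r d_r\max_{u\in\mathcal B(S_r)}\sum_i p_ic_iu_i .$$
So no hyperplane separates $y$ from the polytope in the statement. ∎

**Remark 3.1.** For a simple order with equal weights, the $\mathcal B(S)$ are Schubert matroid polytopes. Their Minkowski sums are familiar in algebraic combinatorics (Fink et al., 2018).

## 4. Completeness of Pairwise Mixing under Weighted Convex Losses

The first two lemmas construct sequences of steps. When $P=A\oplus B$, the idea is to make all the transfers from $A$ to $B$ first, and only afterwards to work inside $A$ and inside $B$. Lemma 4.1 supplies the intermediate vector.

**Lemma 4.1.** Suppose that the weights are equal and $F_{x,y}\ge0$ on $\Theta_0$. The sums of $x$ and $y$ may differ. Then there is a $z\le x$ such that $y\in\mathcal K(z)$ and, for every real $t$,
$$F_{x,z}(t)\ge G_{x,y}(t):=\inf\{F_{x,y}(\theta):\theta\in\Theta_0,\ \theta\le t\}.$$

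**Proof.** Take $p_i=1$. First let $x$ and $y$ be integer vectors. In this part, $\theta$ and $t$ are restricted to integer values everywhere, including in $G$ and in the criterion P1.

Write $F=F_{x,y}$ and $e=\sum(x_i-y_i)$, and let $\ell$ be the smallest coordinate of $x$ and $y$. Then $F(\theta)=F(\theta\vee\ell)$, and $F(t)=e\ge0$ for $t\le\ell$. We use induction on $e$. If $e=0$, then $G_{x,y}=0$, and $z=x$ will do.

Let $e>0$. Large constants are zeros of $F$. Since $F(\theta\vee\theta')+F(\theta\wedge\theta')=F(\theta)+F(\theta')$, the isotonic zeros of $F$ are closed under $\wedge$. So there is a least isotonic zero $\theta^*$ among those that are $\ge\ell$. Put $\tau=\max\theta^*$ and $U=\{i:\theta_i^*=\tau\}$. Since $F(\ell)>0$, we have $\tau>\ell$. Both vectors $\theta^*\pm1_U$ are isotonic and $\ge\ell$, whence
$$0\le F(\theta^*+1_U)=\#\{i\in U:y_i>\tau\}-\#\{i\in U:x_i>\tau\},$$
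$$0< F(\theta^*-1_U)=\#\{i\in U:x_i\ge\tau\}-\#\{i\in U:y_i\ge\tau\}.$$
Adding these inequalities shows that $x_i=\tau$ for some $i\in U$.

Obtain $x'$ by lowering this coordinate by one, so that $F_{x',y}(\theta)=F(\theta)-1\{\theta_i<\tau\}$. Every isotonic zero of $F$ has $\theta_i\ge\tau$, and $F$ is integer valued. Hence $F_{x',y}\ge0$ on isotonic vectors. Let $z$ be the vector supplied by induction for $(x',y)$. Then
$$F_{x,z}(t)=1\{t<\tau\}+F_{x',z}(t)\ge1\{t<\tau\}+G_{x',y}(t)\ge G_{x,y}(t).$$
The last inequality holds for $t<\tau$ because $F_{x',y}\ge F-1$. It holds for $t\ge\tau$ because then $G_{x,y}(t)=F(\theta^*)=0$.

For real vectors, round $x$ up and $y$ down to the grid $2^{-n}\mathbb Z$. This only increases $F$. After scaling, the integer case gives vectors $z^n$, which are bounded above and have bounded sums. Let $z$ be a limit point. Then $z\le x$ and $\sum z_i=\sum y_i$, and the inequalities $F_{z,y}(\theta)\ge0$ and $F_{x,z}(t)\ge G_{x,y}(t)$ hold for dyadic $\theta\in\Theta_0$ and dyadic $t$. The first extends to $\Theta_0$ by continuity. The second extends on approaching $t$ from below, since $G_{x,y}$ is nonincreasing. ∎

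**Lemma 4.2.** Let $P=A\oplus B$. Suppose that either all weights are equal, or $A=\{r\}$ and $p_r=\min_ip_i$. Let $z\le x$ on $A$ and $z\ge x$ on $B$, with $\sum p_iz_i=\sum p_ix_i$ and $F_{x,z}(t)\ge0$ for every real $t$. Then $z$ can be reached from $x$ by steps from $A$ to $B$, using each pair at most once.

**Proof.** *Equal weights.* Take $p_i=1$. Starting from $u=x$, we make steps that preserve the hypotheses with $u$ in place of $x$. Call an index $i$ *active* if $u_i\ne z_i$, and write $H(t)=F_{u,z}(t)$. Only active indices contribute to $H$.

If $u\ne z$, choose an active $j\in B$ with $u_j$ largest. Some active $i\in A$ has $u_i>u_j$, since otherwise $H(u_j)\le u_j-z_j<0$. Choose such an $i$ with $u_i$ smallest, and make the step from $i$ to $j$ of size
$$m=\min\{u_i-z_i,\ z_j-u_j,\ u_i-u_j\}.$$
This changes $H$ only on $[u_j,u_i]$, where it subtracts
$$\min\{t-u_j,\ u_i-t,\ h\},\qquad h=\min\{m,\ u_i-u_j-m\}.\tag{4.1}$$

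We show that $H$ is at least (4.1), and may assume that $h>0$. No active coordinate of $u$ lies in $(u_j,u_i)$. So on $[u_j,u_i]$ the function $H$ is nonnegative, concave and piecewise linear, with integer slopes. One of $z_i,z_j$ is a point $s\in(u_j,u_i)$ at distance $h$ from the nearer endpoint, and the slope of $H$ drops at $s$. Either the slope just left of $s$ is at least $1$, or the slope just right of $s$ is at most $-1$. In both cases $H(s)\ge h$.

Thus the maximum of $H$ on the interval is at least $h$. To the left of the maximizers $H(t)\ge t-u_j$, and to their right $H(t)\ge u_i-t$. So the step preserves the hypotheses.

After the step, either $i$ or $j$ is inactive, or the value at $i$ is below the value at $j$. Values in $A$ only fall and values in $B$ only rise, so this pair is never used again. The process therefore stops, and it can stop only at $z$.

*The case $A=\{r\}$.* List the indices of $B$ with $z_j>x_j$ as $j_1,j_2,\dots$, in decreasing order of $x_j$. Transfer $m_l=p_{j_l}(z_{j_l}-x_{j_l})$ from $r$ to $j_l$, in this order. The inequality $F_{x,z}(x_{j_l})\ge0$ gives $m_1+\dots+m_l\le p_r(x_r-x_{j_l})$. Since $p_r\le p_{j_l}$, this says that the $l$th transfer is a step. ∎

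The next two lemmas give the obstructions. Call $(P,p)$ *deficient* if, for some $x$, there is an isotonic $y\in\mathcal K(x)\setminus\mathcal M^*(x)$.

**Lemma 4.3.** Let $a,b,c$ be distinct, with $a\prec b$, $a\prec c$ and $p_a>p_c$, and with no index strictly between $b$ and $c$. If $b\prec c$, assume also that $p_b>p_a$. Then $(P,p)$ is deficient.

**Proof.** *The vectors.* If $b\not\prec c$, put $v=w=\min\{1,\,p_a/(p_b+p_c)\}$. If $b\prec c$, put $v=1$ and $w=(p_a-p_c)/p_b$. In both cases,
$$0<w\le v\le1,\qquad p_cv+p_bw\le p_a<p_av+p_bw.\tag{4.2}$$
Let $\lambda$ be large and put $\ell=1-\{p_bw+p_c(v+\lambda)\}/p_a$. Then $\ell\ge-\lambda$, and $\ell\to-\infty$ as $\lambda\to\infty$. Set
$$(x_a,x_b,x_c)=(1,0,-\lambda),\qquad(y_a,y_b,y_c)=(\ell,w,v).$$
Let $U$ consist of the indices other than $b,c$ that lie above $b$ or above $c$. It is an upper set not containing $a$. Put $x_i=y_i=1$ on $U$, and $x_i=y_i=\ell$ at all remaining indices. Then $y$ is isotonic and has the same weighted sum as $x$.

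By P3, $F_{x,y}(\theta)\ge F_{x,y}(\theta_a)$ on $\Theta_0$. The function $F_{x,y}(t)$ vanishes outside $(-\lambda,1)$, is at least $(p_a-p_cv-p_bw)(1-t)\ge0$ on $[0,1]$, and is concave on $[-\lambda,0]$. Hence $y\in\mathcal K(x)$.

The upper set $U$ holds the largest value, so it never takes part in a step. We delete it.

*A bound on reachable vectors.* Let $z\in\mathcal M(x)$. If $b\prec c$, assume also that $z_b\ge0$ and $z_c>p_a/p_b$. We claim that, when $\lambda$ is large enough in terms of $k$ and $p$,
$$p_az_c+p_bz_b\le p_a.\tag{4.3}$$
Let $u$ be the current vector along a sequence of steps from $x$ to $z$, and let $s=\max_{i\ne b}u_i$. By P2 with $t=0$, we always have $p_bu_b\le p_a$. This proves (4.3) if $z_c<0$, so let $z_c\ge0$. We first show that, for a constant $T\ge0$ depending only on $p$,
$$s\text{ never increases},\qquad s\ge0,\qquad u_b\ge-T.\tag{4.4}$$

If $b\not\prec c$, then $b$ is maximal and only receives, so (4.4) holds with $T=0$.

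If $b\prec c$, then $\max u\ge z_c>p_a/p_b\ge u_b$. Thus $s=\max u$, which gives the first two assertions. Choose $T$ with $p_a(1+T)<p_bT$, and take $\lambda$ so large that $\ell\le-T$. By P2, we always have $\sum_{i\prec b}p_i(u_i+T)_+\le p_a(1+T)$. If $u_b\le-T$ at some time, the same bound holds for the sum over $\{i\preceq b\}$ at that time, and hence at all later times. This contradicts $z_b\ge0$.

Next we show that only one index other than $b$ can be high at any time. Let $\kappa=\max p/\min p$. Suppose that at some time an index $i\ne b$, the *carrier*, has $u_i\ge0$, while all indices other than $i,b$ have values at most $-\Lambda$, with $\Lambda$ large. Initially this holds with $i=a$ and $\Lambda=-\ell$.

Consider the subsequent steps for as long as $u_i\ge0$. While the other indices stay below $-T$, they give nothing to $i$ or $b$. Since $u_i\in[0,1]$ and $u_b\in[-T,1]$, they receive at most $(2+T)\max p$ from these two in total. By induction on the steps, their values remain at most $-\Lambda'$, where $\Lambda'=\Lambda-\kappa(2+T)>T$.

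Suppose now that a step makes $u_i$ negative. Since $s\ge0$, it goes from $i$ to some $j\succ i$ with $j\ne b$, and it raises $u_j$ from a value $-\mu\le-\Lambda'$ to at least $0$. Its size satisfies
$$p_j\mu\le m\le p_i(1+\mu).$$
There are finitely many weights, so for large $\Lambda'$ this forces $p_j\le p_i$. Also, the new value of $u_i$ is at most $1-\Lambda'/\kappa$. Thus $j$ becomes the carrier, with $\Lambda'/\kappa-1$ in place of $\Lambda$.

The carrier moves upward in $P$, so it changes fewer than $k$ times. For large $\lambda$, this description therefore holds throughout, and every carrier has weight at most $p_a$. A step of size $m$ into $b$ must come from the carrier, and it lowers $s$ by at least $m/p_a$. No other step raises $u_b$. So $p_as+p_bu_b$ never exceeds its initial value $p_a$, which proves (4.3).

*Conclusion.* If $b\not\prec c$, then (4.3) holds on all of $\mathcal M^*(x)$, and $y$ violates it by (4.2).

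Let $b\prec c$ and suppose that $y\in\mathcal M^*(x)$. Then $y$ is a convex combination of points of the compact set $\overline{\mathcal M(x)}$. Since $y_c=1=\max x$, one of these points has $z_c=1$ and $z_b\ge w$. Nearby points of $\mathcal M(x)$ satisfy (4.3), so $p_a+p_bw\le p_a$, a contradiction. ∎

The carrier argument is a quantitative relative of an observation of Lostaglio et al. (2018), that two-coordinate operations cannot shrink the support of a probability vector.

**Lemma 4.4.** Let $a,b,c,d$ be distinct, with $a\prec c$, $a\prec d$, $b\prec d$, $b\not\prec c$ and $p_a=p_d$, and with no index strictly between $c$ and $b$. Suppose that

1. $a\not\prec b$ or $p_b\ne p_a$, and
2. $c\not\prec d$ or $p_c\ne p_a$.

Then $(P,p)$ is deficient.

**Proof.** *The vectors.* Let $\varepsilon=\frac14\min p$, and set
$$(x_a,x_b,x_c,x_d)=(4,3,2,1),\qquad(y_a,y_b,y_c,y_d)=(1,\ 3-\varepsilon/p_b,\ 2+\varepsilon/p_c,\ 4).$$
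At any other index, put $x_i=y_i=4$ if $i$ lies above $b$ or above $c$, and $x_i=y_i=1$ otherwise. Then $y$ is isotonic and has the same weighted sum as $x$.

For $\theta\in\Theta_0$, the terms $a$ and $d$ of $F_{x,y}(\theta)$ add up to $p_a$ times the length of $[\theta_a,\theta_d]\cap[1,4]$. The terms $b$ and $c$ add up to at least $-\varepsilon$, and their sum is negative only if $\theta_b>y_b$ and $\theta_c<y_c$. In that case $[\theta_a,\theta_d]\supseteq[\frac94,\frac{11}4]$, and $p_a/2\ge\varepsilon$. Hence $y\in\mathcal K(x)$.

Suppose that $y\in\mathcal M^*(x)$. Since $\overline{\mathcal M(x)}\subseteq[1,4]^k$, there is a $z\in\overline{\mathcal M(x)}$ that agrees with $y$ outside $\{b,c\}$ and has $z_b<3$. Take sequences of steps from $x$ whose endpoints $z^n$ converge to $z$. We show that $z_b^n\to3$, which is a contradiction.

*Three classes of values.* Let $J$ be the set of vectors with all coordinates in $\{1\}\cup[2,3]\cup\{4\}$, in which each of these three classes has the same total weight as in $x$. Suppose that $u\in\mathcal K(x)$ and $z\in\mathcal K(u)$. For $t\ge3$,
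$$\sum p_i(x_i-t)_+\ge\sum p_i(u_i-t)_+\ge\sum p_i(z_i-t)_+\ge\sum p_i(x_i-t)_+ ,$$
where the last inequality uses $p_a=p_d$. The same holds for $(t-\cdot)_+$ with $t\le2$. These equalities imply that $u\in J$. In particular, $z\in J$.

By compactness and P2, for large $n$ every vector in the $n$th sequence is within $\frac14$ of $J$ in the maximum norm. Each coordinate then has a well-defined class, *low*, *middle* or *high*, and the total weight of each class stays constant. A step alters only two coordinates. So, if it changes any class, it exchanges the classes of two indices of equal weight, and it moves the higher class upward in $P$. For large $n$, the final classes are those of $y$. They are isotonic, and they differ from the initial classes only at $a$ and $d$.

*The indices $b$ and $c$ stay in the middle class.* If $p_b\ne p_a$, then the initial classes of the indices of weight $p_b$ are isotonic, so no exchange among them ever occurs.

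If $a\not\prec b$, then the lower set $S=\{i\preceq b\}$ contains neither $a$ nor $d$. Number the classes $1,2,3$ in increasing order. Their sum over $S$ never increases, falls at each exchange between $S$ and its complement, and has the same initial and final values. So there is no such exchange. There is none inside $S$ either, because the classes there are isotonic.

In both cases $b$ keeps its class, and the dual argument applies to $c$. Hence $b$ and $c$ are always the only middle indices.

*Their values hardly change.* The quantity
$$\Phi(u)=\sum p_i\{(u_i-\tfrac72)_++(\tfrac32-u_i)_+\}$$
never increases. A step of size $m$ between $\{b,c\}$ and another index either takes from a high index or gives to a low one, so it lowers $\Phi$ by $m$. The total size of these steps is thus at most $\Phi(x)-\Phi(z^n)$, which tends to $0$.

A step between $b$ and $c$ requires $c\prec b$ and $u_c>u_b$. Before the first such step, $u_b=3+o(1)$ and $u_c=2+o(1)$. So for large $n$ none occurs, and $z^n_b\to3$. ∎

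These four lemmas yield the classification.

**Theorem 4.1.** For any finite partial order and any positive weights, the following are equivalent.

**(a)** For every $x$, each $y\in\mathcal K(x)$ can be reached from $x$ by steps that use each comparable pair at most once.

**(b)** For every $x$, each isotonic $y\in\mathcal K(x)$ belongs to $\mathcal M^*(x)$.

**(c)** Assumption D holds.

**Proof.** That (a) implies (b) is clear.

**(c) implies (a).** Let $y\in\mathcal K(x)$. For $Q\subseteq P$, let $F^Q$ denote the part of $F$ indexed by $Q$. If $Q$ is a lower set, then $F^Q_{x,y}\ge0$ on the isotonic vectors on $Q$, as is seen by extending them by a large constant. In particular, the weighted sum of $x-y$ is nonnegative on each component of $P$, and hence zero on each. By P1 we may treat the components separately. So let $P$ be connected. We use induction on $k$, the case $k=1$ being trivial.

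*Types (I) and (II).* In type (I), write $P=A\oplus B$ by Proposition 2.1. In type (II), assume by duality that $r$ is the least element, and take $A=\{r\}$ and $B=P\setminus\{r\}$. In both cases, the weights are constant on each component $Q$ of $A$ or of $B$.

A component $Q$ of $A$ is a lower set, so Lemma 4.1 gives $z\le x$ on $Q$. On a component $Q$ of $B$, the dual of that lemma gives $z\ge x$. In each case $y|_Q$ is an improvement of $z|_Q$, and
$$F^Q_{x,z}(t)\ge\inf_\theta F^Q_{x,y}(\theta).$$
Here $\theta$ is isotonic on $Q$, with $\theta\le t$ if $Q\subseteq A$ and $\theta\ge t$ if $Q\subseteq B$. For $Q\subseteq B$, we have used the identity $F^Q_{-x,-y}(-\theta)=F^Q_{x,y}(\theta)-\sum_Qp_i(x_i-y_i)$ and the equality of the sums of $y$ and $z$ on $Q$.

Any choices of these $\theta$ fit together into an element of $\Theta_0$. Summing over $Q$ therefore gives $F_{x,z}(t)\ge0$. Lemma 4.2 now takes $x$ to $z$, using each pair in $A\times B$ at most once. The induction hypothesis then takes $z$ to $y$ inside each $Q$.

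*Type (III).* Let $a$ be the least element, $d$ the greatest, and $b$ the heavier one. By duality, assume that $y_b\ge x_b$. Delete the relation $b\prec d$. The resulting order is N-free and of type (II), with $r=a$. If $\theta$ is isotonic for it, then lowering $\theta_b$ to $\theta_a$ gives an element of $\Theta_0$, and by P3 this does not increase $F_{x,y}$. So $y$ is an improvement of $x$ for the weaker order, and the previous case applies. Steps for the weaker order are also steps for $P$.

**(b) implies (c).** Under (b), the configurations of Lemmas 4.3 and 4.4 and their duals are absent. It follows that
$$i\prec j,\ p_i>p_j\ \Longrightarrow\ \text{every index above } i \text{ is}\preceq j,\tag{4.5}$$
$$i\prec j,\ p_i<p_j\ \Longrightarrow\ \text{every index below } j \text{ is}\succeq i.\tag{4.6}$$
Indeed, if (4.5) failed, there would be an index $b\succ i$ that is incomparable with $j$ or lies immediately above $j$. Lemma 4.3 would then apply with $a=i$ and $c=j$. Statement (4.6) is the dual of (4.5). Note that $j$ is maximal in (4.5), and $i$ is minimal in (4.6).

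Suppose that the only relations among four indices are $a\prec c$, $a\prec d$ and $b\prec d$. Then (4.5) and (4.6) give $p_a=p_d$, and Lemma 4.4 applies. So $P$ is N-free.

Now let $Q$ be a component on which the weights are not constant. Call a chain $a\prec b\prec d$ a *peak* if $p_b>\max\{p_a,p_d\}$.

*Case 1: $Q$ has no peak.* Write $Q=A\oplus B$, and let $i\prec j$ with $p_i<p_j$. If $j\in A$, then any $j'\in B$ has $p_{j'}\ge p_j$, so we may assume that $j\in B$. By (4.6), $i$ is the least element of $A$, and hence of $Q$. Thus the weight can rise along a comparable pair only when the pair starts at a least element $r$ of $Q$. Dually, it can fall only when the pair ends at a greatest element $r'$.

Since there is no peak, a rise implies $p_{r'}>p_r$ if $r'$ exists, and a fall implies $p_r>p_{r'}$ if $r$ exists. So rises and falls do not both occur, and $Q$ is of type (II).

*Case 2: $Q$ has a peak $a\prec b\prec d$.* Then $a$ is minimal and $d$ is maximal. Let $I=\{i:a\prec i\prec d\}$. Its elements are neither minimal nor maximal. By (4.5) and (4.6), their weights are at least $\max\{p_a,p_d\}$, and comparable elements of $I$ have equal weights.

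If $p_a>p_d$, choose $b'\succeq b$ maximal in $I$. Then Lemma 4.3 applies to $(a,b',d)$. The case $p_a<p_d$ is dual, so $p_a=p_d$.

Suppose that $b$ is comparable with another element of $I$. Then $I$ contains a pair $c'\prec b'$ of weight $p_b$ with nothing between them, and Lemma 4.4 applies to $(a,b',c',d)$. So $b$ is incomparable with every other $c\in I$. Each such $c$ has $p_c=p_a$, since otherwise Lemma 4.4 applies to $(a,b,c,d)$.

Finally, suppose that $Q\ne I\cup\{a,d\}$. By connectedness and duality, we may assume that some index $c$ outside this set lies above one of its elements. Then $a\prec c$ and $c\not\preceq d$, so $c\not\prec b$. Also $b\not\prec c$, by (4.5) applied to $b\prec d$. Lemma 4.4 applies once more. Hence $Q=I\cup\{a,d\}$, and $Q$ is of type (III). ∎

**Remark 4.1.** The order and the sizes of the steps in (a) depend on $x$ and $y$. Assumption D always holds for $k=2$. Thus, in the bivariate problem with $x_1>x_2$, the family (1.2) contains every improvement other than $x$ itself.

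### 4.1. Applications

**Example 4.1.1** (Simple order). Let $\theta_1\le\dots\le\theta_k$, with $k\ge3$. Pairwise mixing gives every improvement exactly in the following cases:

- $p_1\le p_2=\dots=p_k$;
- $p_1=\dots=p_{k-1}\ge p_k$;
- $k=3$ and $p_1=p_3<p_2$.

In these cases $\binom k2$ steps suffice.

**Example 4.1.2** (Tree and umbrella orders). Let $\theta_1\le\theta_j$ for $j=2,\dots,k$, with $k\ge3$. Assumption D says that $p_1\le\min_{j\ge2}p_j$. When the weights are sample sizes, it fails as soon as the control group is larger than some treatment group.

For a small instance, take $p=(2,1,1)$ and $x=(1,0,0)$. By Theorem 3.1, $(0,1,1)\in\mathcal K(x)$. Let $z\in\mathcal M(x)$, and suppose by symmetry that the last step goes to index $3$. Just before that step, the first coordinate is at most $1-z_2/2$, so $z_3\le1-z_2/2$. Hence $z_2+z_3\le3/2$ on $\mathcal M^*(x)$, which excludes $(0,1,1)$.

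For the umbrella order $\theta_1\le\dots\le\theta_r\ge\dots\ge\theta_k$ with $1<r<k$, Assumption D says that $p_1=\dots=p_{r-1}\ge p_r$ and $p_r\le p_{r+1}=\dots=p_k$.

**Example 4.1.3** (Matrix order). Suppose that a table of parameters increases along its rows and columns, and has at least two rows and three columns. The cells $(1,2),(2,1),(1,3),(2,2)$ form an N. So pairwise mixing misses some improvements for every choice of weights. With equal weights, Lemma 4.4 gives the pair
$$x=\begin{pmatrix}1&4&2\\3&1&4\end{pmatrix},\qquad y=\begin{pmatrix}1&1&9/4\\11/4&4&4\end{pmatrix}.$$
The table $y$ is isotonic and improves on $x$. It cannot be approximated by sorting or isotonizing rows and columns in any sequence, nor by averaging such procedures as in Chernozhukov et al. (2009).

## 5. Risks of Mixed Estimators of Location and Scale Parameters

Let $X$ have density $f(x-\theta)$, where $\theta\in\Theta_0$, and write $R(\theta,\delta)=E_\theta L(\theta,\delta(X))$. Let $\mathcal F$ be the class of bounded, compactly supported densities on $\mathbb R^k$ with mean zero. For $f\in\mathcal F$, the best location equivariant estimator under squared error is $X$. The next lemma shows that comparing risks over this class leads back to Definition 2.1.

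**Lemma 5.1.** An estimator $\delta$ satisfies $R(\theta,\delta)\le R(\theta,X)$ for all $\theta\in\Theta_0$, all $f\in\mathcal F$ and all convex $W\ge0$ if, and only if, $\delta(x)\in\mathcal K(x)$ for almost every $x$.

**Proof.** Sufficiency is immediate. For necessity, take $W(t)=|t|$. If $f$ is uniform on $[-h,h]^k$, the hypothesis shows that the average of $L(\theta,\delta(x))$ over $\theta+[-h,h]^k$ is $O(h)$. By Lebesgue's differentiation theorem, $\delta(x)=x$ almost everywhere in $\Theta_0$.

Fix an interior point $\theta$ of $\Theta_0$ and a cube $C$ with centre $e$. Let $f$ put mass $q$ uniformly on $C$, and mass $1-q$ uniformly on a cube of side $q$ centred at $-qe/(1-q)$. For small $q$, the second part keeps $X$ in $\Theta_0$ and contributes nothing to the risk difference. So the integral of $L(\theta,\delta(x))-L(\theta,x)$ over $\theta+C$ is nonpositive. Since $C$ is arbitrary, the integrand is nonpositive almost everywhere. Apply this to a countable dense set of $\theta$, and use P1. ∎

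Let $\mathcal D$ be the class of all estimators with $\delta(x)\in\mathcal M^*(x)$ for every $x$. It allows arbitrary data-dependent steps, together with their limits and averages.

**Theorem 5.1.** **(a)** If Assumption D holds, then every estimator with the risk property of Lemma 5.1 is obtained from $X$, almost everywhere, by mixing each comparable pair at most once.

**(b)** If Assumption D fails, then there are a continuous, $\Theta_0$-valued estimator $\delta^*$ with that risk property and a point $\theta^*\in\Theta_0$ such that, for $W(t)=t^2$,
$$\inf_{f\in\mathcal F}\ \frac{R(\theta^*,\delta^*)}{\inf_{\delta\in\mathcal D}R(\theta^*,\delta)}=0,$$
where only densities with a positive denominator are considered.

**Proof.** Part (a) follows from Lemma 5.1 and Theorem 4.1.

For (b), Theorem 4.1 gives $x^*$ and an isotonic $\theta^*\in\mathcal K(x^*)\setminus\mathcal M^*(x^*)$. Represent $\theta^*$ as in Theorem 3.1. Put $u(S_r)=u^r$ for the level sets $S_r$ of $x^*$, and $u(S)=1_S$ for all other sets. Let $\delta^*(x)$ be the weighted isotonic regression of
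$$\min x+\int_{\min x}^{\max x}u(\{i:x_i>t\})\,dt .$$
This map is continuous, and $\delta^*(x^*)=\theta^*$. By Theorem 3.1, P2, P4 and P5, $\delta^*(x)\in\mathcal K(x)$ for all $x$.

For fixed $i\prec j$ and $\beta\in[0,1]$, consider the map that makes a step of size $\beta\min\{p_i,p_j\}(u_i-u_j)_+$. It is coordinatewise nondecreasing and commutes with adding constants, so it is nonexpansive in the maximum norm. Hence each point of $\mathcal M^*(x)$ is within $\|x-x^*\|_\infty$ of $\mathcal M^*(x^*)$. So there is a $\rho>0$ such that $L(\theta^*,\cdot)\ge\rho$ on $\mathcal M^*(x)$ for all $x$ near $x^*$.

Let $e=x^*-\theta^*$. Let $f$ put masses $q$ and $1-q$ uniformly on cubes of side $q$ centred at $e$ and at $-qe/(1-q)$, respectively. For small $q$, every $\delta\in\mathcal D$ has risk at least $q\rho$ at $\theta^*$. For $\delta^*$, the first cube contributes $o(q)$ by continuity. The second contributes $O(q^2)$, since the loss of $\delta^*$ is at most that of $X$. Let $q\to0$. ∎

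**Remark 5.1.** Suppose that the $\theta_i$ are ordered scale parameters, the estimates are positive, and the loss is $\sum p_iV(y_i/\theta_i)$.

**(a)** Let $V$ be convex and differentiable, with $tV'(t)$ nondecreasing. Then Lemma 3.1 applies to $\phi_i(t)=V(t/\theta_i)$, so no member of $\mathcal K(x)$ has a larger loss than $x$. This covers Stein's loss, $V(t)=t-\ln t-1$.

**(b)** For $V(t)=(t-1)^2$, no $y\ne x$ has loss at most that of $x$ at every ordered $\theta$. To see this, let $j$ be minimal among the indices with $y_j\ne x_j$. Take $\theta_i=1/s$ for $i\preceq j$, and let the other coordinates be equal and tend to infinity. The loss of $x$ minus that of $y$ tends to
$$p_j(x_j-y_j)\,s\,\{(x_j+y_j)s-2\},$$
which takes both signs as $s$ ranges over $(0,\infty)$. The extension of the pointwise inequality for (1.2) to scale invariant losses, stated in Remark 3.1(c) of Garg and Misra (2023), therefore needs an extra hypothesis such as the one in (a).
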